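# Beyond Greedy Search for Approximately Supermodular Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing which actuators act on a dynamical system, and when, leads to minimizing an $\alpha$-supermodular cost over an intersection of $P$ matroids. Chamon, Amice, and Ribeiro proved that greedy search is $\alpha/(\alpha+P)$-optimal for this problem. We give a randomized polynomial-time algorithm that replaces $P$ by $(1/4+o(1))P$, uniformly over $\alpha\in(0,1]$. For many matroids, this quadruples the guarantee. Improving the constant $1/4$ for even one value of $\alpha$ would improve it for unweighted matroid intersection. A second algorithm has an explicit guarantee that beats the greedy one for every $P\ge2$ and every $\alpha\in(0,1]$. Neither algorithm needs to know $\alpha$.

## I. INTRODUCTION

Large systems can seldom use all their actuators at all times. Budgets, per-slot limits, and duty cycles restrict the schedule, and such restrictions can be written as an intersection of $P$ matroids. Quadratic control costs, however, have diminishing returns only up to a factor $\alpha$. Chamon, Amice, and Ribeiro [1, Thm. 1] showed that greedy search is then $\alpha/(\alpha+P)$-optimal, extending the classical bound of [2]. See also [3].

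Better algorithms are known in two special cases. For one matroid, the ratio $1-e^{-\alpha}-\varepsilon$ is attainable (see [4] and its references). For $\alpha=1$ and $P\ge2$, the approximation factor $P+1$ was lowered to $P+\varepsilon$ [5], to $0.819P+O(\sqrt P)$ [6], and to $P/2+o(P)$ [7]. For linear objectives, the recent preprint [8] announces that the approximability is settled. We understand its threshold to be $P/4$ and claim no priority for that constant. We have not been able to study its proofs, which may overlap with Appendix A, and we use none of its results.

The local search analyses [5]–[7] rely on the fact that removing one element cannot make the others less useful. This fails when $\alpha<1$. Local search has been studied beyond supermodularity [9], but the direct bound on the cost of a removal loses a second factor $\alpha$. To our knowledge, no published guarantee for $P\ge2$ improves on [1] for all $\alpha$.

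This paper gives two such guarantees. After stating the problem (Section II), we show that an optimal solution carries linear weights worth nearly $\alpha$ times its value, and that no set of small value can erode these weights much (Section III-B). This yields the constant $1/4$ for every $\alpha$ (Section III-C). We then give an explicit bound for all $P\ge2$ and a limit on further progress (Section III-D). Sections IV and V return to scheduling and evaluate the bounds.

**Remark 1.** Theorem 1 is asymptotic: its threshold on $P$ and the exponent of its running time are very large. Theorem 2 covers small $P$, where its gain is modest. For $\alpha=1$ and very few matroids, [5] remains better.

## II. PROBLEM FORMULATION

Let $V_k$ be disjoint sets listing the inputs available at times $k=0,\dots,N-1$, and let $E=\bigcup_kV_k$. A schedule $S\subseteq E$ determines the dynamics
$$\mathbf x_{k+1}=\mathbf A_k\mathbf x_k+\sum_{i\in S\cap V_k}\mathbf b_{i,k}u_{i,k}+\mathbf w_k .$$
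The optimal LQG cost $V^\star(S)$ is given by a Riccati recursion [1, Prop. 1]. Scheduling is the case $f(S)=V^\star(S)-V^\star(\emptyset)$ of
$$\text{minimize } f(S)\quad\text{subject to}\quad S\in\mathcal I=\mathcal I_1\cap\dots\cap\mathcal I_P,\tag{PI}$$
where each $\mathcal M_p=(E,\mathcal I_p)$ is a matroid. The function and the matroids are given by oracles, arithmetic has unit cost, and $n=|E|$.

We work with the gain $g=-f$ and write $g(A\mid S)=g(S\cup A)-g(S)$. Throughout, $f$ is normalized, monotone decreasing, and $\alpha$-supermodular with $\alpha\in(0,1]$. That is, $g(\emptyset)=0$ and $g(u\mid S)\ge\alpha g(u\mid Z)\ge0$ for all $S\subseteq Z$ and $u\in E$. Telescoping gives
$$g(A\mid S)\ge\alpha\,g(A\mid Z)\qquad\text{for all }S\subseteq Z\text{ and all }A.\tag{1}$$

Let $O$ be an optimal solution. A feasible $S$ is *$\rho$-optimal* if $g(S)\ge\rho g(O)$, or equivalently $f(S)\le\rho f(O)$. Let $G$ be the greedy solution, and let $M\le g(G)$ be the largest gain of a feasible singleton. We assume $M>0$, since otherwise $g(O)=0$.

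## III. HOW MUCH CAN BE GAINED OVER GREEDY SEARCH?

### A. Matroid exchanges

We use two standard exchange properties. A version of the second appears in [7].

**Proposition 1.** *Let $S,X\in\mathcal I$.*

*(i) There is $X'\subseteq X\setminus S$ with $S\cup X'\in\mathcal I$ and $|X\setminus X'|\le P|S|$.*

*(ii) Suppose $S\cap X=\emptyset$. Each token $(p,s)$, with $p\le P$ and $s\in S$, can be given to at most one element of $X$ so that the following holds. If $o\in X$ has no token, then $S+o\in\mathcal I$. For $s\in S$, the set $T_s$ of elements having exactly one token, that token being of the form $(p,s)$, satisfies $|T_s|\le P$ and $(S-s)\cup T_s\in\mathcal I$.*

*Proof.* Take a maximal $X_p\subseteq X\setminus S$ with $S\cup X_p\in\mathcal I_p$. Then $|X_p|\ge|X|-|S|$, so $X'=\bigcap_pX_p$ proves (i).

For (ii), each $o\in X\setminus X_p$ forms a unique circuit with $S\cup X_p$. For $Y\subseteq X\setminus X_p$, let $S_Y$ be the part of $S$ met by the circuits of the elements of $Y$. The independent set $Y\cup X_p$ is spanned by $S_Y\cup X_p$, so $|Y|\le|S_Y|$. Hall's theorem matches each $o\in X\setminus X_p$ to a distinct $s\in S$ in its circuit. Give $(p,s)$ to $o$. For each $p$, the set $T_s$ then lies in $X_p$, except possibly for the element matched to $s$. Hence $(S-s)\cup T_s\in\mathcal I_p$. ∎

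### B. Robust weights for $\alpha$-supermodular functions

Order $O$, and let $O_{<o}$ be the set of predecessors of $o$. Define
$$m_o(Z)=\min\{g(o\mid B):B\subseteq Z\cup O_{<o}\},\qquad m(Z)=\sum_{o\in O}m_o(Z).$$
Unlike marginal gains, these numbers can only decrease as $Z$ grows. They are used only in the analysis.

**Proposition 2.** *There is $Z_0\subseteq E$ such that*
$$m(Z_0)\ge\alpha g(O)-(\sqrt P+1)\,g(G),\tag{2}$$
$$m(Z_0)-m(Z_0\cup A)\le\sqrt P\,\alpha\,g(A\mid Z_0)\quad\text{for all }A\subseteq E.\tag{3}$$

*Proof.* By Proposition 1(i), after $t$ greedy steps all but $Pt$ elements of $O$ can still be added. We can therefore assign each $o$ to a greedy step at which it was a candidate, with at most $P$ elements per step. The gain of that step is at least $m_o(G)$. Hence $m(G)\le Pg(G)$.

Let $Z_0$ minimize $m(Z)+\sqrt P\alpha g(Z)$ over all $Z\subseteq E$. Comparison with $Z_0\cup A$ gives (3). Comparison with $G$ gives $\alpha g(Z_0)\le(\sqrt P+1)g(G)$. Finally, (1) implies
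$$m(Z_0)\ge\alpha\sum_o g(o\mid Z_0\cup O_{<o})\ge\alpha g(O)-\alpha g(Z_0),$$
which proves (2). ∎

By (1), the right side of (3) is at most $\sqrt P\,g(A)$. Thus $\alpha$ is paid only once, in (2).

### C. Minimization under many matroid constraints

**Theorem 1.** *For every $\varepsilon>0$ there are a number $P_0$ and a randomized algorithm, running in time polynomial in $n$ and $P$, with the following property. For all $P\ge P_0$ and all $\alpha\in(0,1]$, it returns $S\in\mathcal I$ such that, with probability at least $2/3$,*
$$f(S)\le\frac{\alpha}{\alpha+(1/4+\varepsilon)P}\,f(O).$$

Neither $P_0$ nor the running time depends on $\alpha$. The result therefore holds even when $\alpha$ shrinks with the size of the system. The success probability can be raised by repetition.

The proof reduces (PI) to the following statement about weights of bounded ratio.

**Proposition 3.** *For all $\varepsilon>0$ and $\Theta\ge1$ there are constants $c,P_0$ and a randomized polynomial-time procedure with the following property. Its input consists of $P\ge P_0$ matroids, weights $w_e\in[1,\Theta]$, a set function $h$ with $h(\emptyset)=0$, and an integer $r\ge1$. It returns a common independent set $A$ with $h(A)\ge w(A)$.*

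*Let $O$ be any common independent set of size $r$. Suppose that each set $A$ is assigned a set $\operatorname{Sp}(A)\subseteq O$ such that $h(B\cup C)-h(B)\ge w(C)$ whenever $B\subseteq A$ and $C\subseteq O\setminus\operatorname{Sp}(A)$. Then*
$$\mathbb E\Big[\tfrac P4\,w(A)+c\,|\operatorname{Sp}(A)|\Big]\ge(1-\varepsilon)\,w(O).\tag{4}$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Let $\varepsilon<1/4$. It suffices to obtain the bound with $O(\varepsilon)$ in place of $\varepsilon$.

*Algorithm.* The *labels* are the numbers $M(1-\varepsilon)^j\ge M/n$, for $j\ge0$. Cut their decreasing list into groups of $a$ consecutive labels, where $a$ is least with $(1-\varepsilon)^a\le\varepsilon$. Delete the groups in one residue class modulo $\lceil1/\varepsilon\rceil$, and call the remaining maximal runs *bands*. Labels within a band have ratio at most some $\Theta(\varepsilon)$. Each label is at most $\varepsilon$ times every label of the preceding band.

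Start from $S_0=\emptyset$. For band $i$, contract $S_{i-1}$ in every matroid and replace each remaining element by parallel copies, one for each label of the band. Let $w$ be the label and $h=g(\cdot\mid S_{i-1})$, both measured in units of the smallest label of the band. For each $r\le n$, call the procedure of Proposition 3 polynomially many times. Obtain $S_i$ by adding the output with the largest $h$.

The final set $S$ is feasible, and $g(S)$ is at least the sum of its labels. Try all residue classes, and return the best of the resulting sets and $G$. Denote its gain by $v$.

*Analysis.* Give each $o\in O$ the largest label $w(o)\le(1-\varepsilon)m_o(Z_0)$, ignoring $o$ if there is none. Since $m_o(Z_0)\le M$, these labels sum to at least $(1-\varepsilon)^2m(Z_0)-M$. Fix a residue class whose deletion loses at most an $\varepsilon$ fraction of this sum.

Say that $A$ *spoils* $o$ if $m_o(Z_0\cup A)<w(o)$. In that case $m_o$ has dropped by at least $\varepsilon w(o)$. By (3), the labels spoiled by $A$ sum to at most $\varepsilon^{-1}\sqrt P\alpha g(A\mid Z_0)$.

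By Proposition 1(i), we can remove at most $P|S_{i-1}|$ of the elements of $O$ in band $i$ and leave a set $O_i$ that is feasible after contraction. Over all bands, the removed labels sum to at most $P(\varepsilon+\varepsilon^2+\cdots)g(S)$. Thus
$$\sum_iw(O_i)\ge(1-\varepsilon)^3m(Z_0)-M-2\varepsilon Pv.\tag{5}$$

Proposition 3 applies to $O_i$, with $\operatorname{Sp}(A)$ the elements spoiled by $S_{i-1}\cup A$. The variable in (4) is at most $(P\Theta+c)n$. So each call with $r=|O_i|\geq1$ reaches $(1-2\varepsilon)w(O_i)$ with probability at least $\varepsilon/((P\Theta+c)n)$. With probability at least $2/3$, every band therefore has an output $A_i$ that satisfies, in the original units,
$$(1-2\varepsilon)w(O_i)\le\tfrac P4\,g(A_i\mid S_{i-1})+c\,w(\operatorname{Sp}(A_i)).$$

We have $\sum_ig(A_i\mid S_{i-1})\le g(S)\le v$. Put $A=S\cup\bigcup_iA_i$. Adding $S$ and then each $A_i$ to $Z_0$, and using (1) each time, gives $\alpha g(A\mid Z_0)\le2v$. The sets $\operatorname{Sp}(A_i)$ are disjoint and are all spoiled by $A$. Hence
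$$(1-2\varepsilon)\sum_iw(O_i)\le\big(P/4+2c\sqrt P/\varepsilon\big)v.$$
With (2) and (5), this gives $\alpha g(O)\le(1/4+O(\varepsilon))Pv$ once $P$ is large in terms of $\varepsilon$. ∎

### D. Few matroids, and a limit on improvement

For an integer $2\le b\le P$ and $\lambda\in(0,1/2]$, define
$$H=1+b\lambda\ln\Big(1+\frac1{b\lambda}\Big),\qquad \kappa=\Big(2+\frac1\lambda\Big)^{\frac\lambda{1+\lambda}}\Big(1+\frac PH\Big)-1.\tag{6}$$

**Theorem 2.** *For every $\varepsilon>0$ there is a randomized algorithm that, with probability at least $2/3$, stops within time $n^b\operatorname{poly}(n,P,1/\varepsilon,\log(1/\alpha))$ and returns an $\alpha/(\alpha+\kappa+\varepsilon)$-optimal solution of* (PI).

*Proof.* See Appendix B. ∎

The choice $b=2$, $\lambda=1/200$ gives $\kappa<0.9815P+0.027$, which is less than $P$ for every $P\ge2$.

**Proposition 4.** *Suppose that, for some $\alpha$ and $P$, a polynomial-time algorithm is $\alpha/(\alpha+k)$-optimal for* (PI). *Then a largest common independent set of $P$ matroids can be approximated within a factor $1+k$.*

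*Proof.* Run the algorithm on $g_j(X)=\alpha\min(|X|,j)+(|X|-j)^+$ for $j=0,\dots,n$. The marginal gains lie in $\{\alpha,1\}$, so (1) holds. Let $r\ge1$ be the largest feasible size, and let $j$ be the largest integer strictly below $r/(1+k)$. The optimum of $g_j$ exceeds $(\alpha+k)j$. The output thus has gain above $\alpha j$, and so has size at least $j+1\ge r/(1+k)$. ∎

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the unweighted problem cannot be approximated within $P/(12+\varepsilon)$ for large $P$ [10]. Minzer and Zheng raised this to $P/(8+\varepsilon)$ (see [7, Sec. 1]). Theorem 1 is therefore within a factor $2+o(1)$ of optimal for every $\alpha$. A hardness threshold of $P/4$ for the unweighted problem makes it asymptotically optimal for every $\alpha$.

## IV. IMPROVED INPUT SCHEDULING

An added input can always be held at zero, so the LQG objective is monotone decreasing. The Riccati recursion serves as its oracle. Both theorems therefore apply.

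**Corollary 1.** *Suppose that $V^\star$ is $\alpha$-supermodular and $P\ge2$. Randomized polynomial time suffices to find, with probability at least $2/3$, a feasible schedule $S$ with*
$$V^\star(S)-V^\star(O)\le\frac{k}{\alpha+k}\big[V^\star(\emptyset)-V^\star(O)\big].$$
*One may take $k=\kappa+\varepsilon$ for any fixed $b$ and $\lambda$ in* (6), *or $k=(1/4+\varepsilon)P$ when $P\ge P_0(\varepsilon)$.*

The certificate of [1] has $k=P$. Any valid lower bound on $\alpha$ can be inserted after the schedule has been computed.

## V. NUMERICAL EXAMPLES

The table evaluates (6) with $b=P$.

| $P$ | 2 | 3 | 4 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|
| $1/\lambda$ | 200 | 24 | 16 | 15 | 15 | 25 |
| $\kappa$, rounded up | 1.99 | 2.83 | 3.57 | 4.97 | 7.61 | 60.2 |

A sharper analysis of greedy search could not give these gains. Let $E=\{s,o_0,\dots,o_P\}$, and let $\{s,o_p\}$ be the only circuit of $\mathcal M_p$. Let $r(X)$ count the elements of $X$, with $s$ and $o_0$ identified. Put $g(X)=1+(r(X)-1)/\alpha$ for $X\ne\emptyset$. This function satisfies (1). Greedy search may start with $s$ and end with gain $1$, while the optimum is $1+P/\alpha$.

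## VI. CONCLUSION

The certificate $\alpha/(\alpha+P)$ is exact for greedy search but not for the scheduling problem. It can be improved for every $P\ge2$, and by a factor approaching four as $P$ grows, however small $\alpha$ is. The best ratio for two or three matroids remains open, as does the design of a practical algorithm attaining the constant $1/4$.

## APPENDIX A: PROOF OF PROPOSITION 3

We round a fractional solution by inserting small groups of elements that share a neighbor in a conflict graph. Elements for which no suitable group exists are discarded. Lemma 1 shows that the rounding works if little mass is discarded. Lemma 3 shows that few elements of $O$ are discarded. Online learning then reconciles the two. The reweighting follows Johansson's coloring method [11], and the use of boosters follows [12].

### Constants and notation

Fix $\eta>0$, small in terms of $\varepsilon$, and put
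$$\Lambda=e^{\eta^{-4}},\quad R=\lceil36\Lambda^2/\eta^3\rceil,\quad L=2^R,\quad \ell=2\Lambda^2/\eta^3,\quad \xi=\eta/(\Theta\ell L).$$
Then choose the integers
$$q,\ K_1,\ J,\ 1/\nu,\ K_2,\ K_3,\ 1/\zeta,\ \mu,\ r_0,\ P_0\tag{7}$$
in this order, each sufficiently large in terms of everything before it.

If $r<r_0$, return a feasible singleton with $h\ge w$ if one exists. Then (4) holds because $P/4\ge\Theta r_0$. If none exists, return $\emptyset$. Then $\operatorname{Sp}(\emptyset)=O$, and (4) holds for $c\ge\Theta$. From now on, $r\ge r_0$.

Let $\mathcal P$ be the set of $x$ that lie in all $P$ matroid polytopes and satisfy $x(E)=r$. If it is empty, return $\emptyset$.

In a given matroid, $S$ is *dependent modulo* $Z$ if $\operatorname{rk}(S\cup Z)<|S|+\operatorname{rk}(Z)$. Contracted elements are treated as loops. Subadditivity of rank gives the following fact.

(F) If the union of some disjoint sets is independent modulo $Z$, then at most $|W|$ of them are dependent modulo $Z\cup W$.

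For a measure $D$ on $q$-element sets, $|D|$ is its total mass. We write $\mathbf Z(D)$ for the union of the sets in a Poisson process of intensity $D$.

### The rounding experiment

Fix $x\in\mathcal P$. The experiment has $J$ phases, each of which builds a graph, a plan, and a discarded set. Let $D^j$ be the total measure that the plan of phase $j$ puts on $q$-sets, and let $\bar D^j=D^1+\dots+D^j$.

*The graph.* In phase $j$, draw a fresh $Z^*=\mathbf Z(K_2\bar D^{j-1})$. Join two elements if, for some $p$, they are nonloops in the same parallel class of $\mathcal M_p/Z^*$ and that class has $x$-mass at most $1+\eta$. The closed neighborhoods $N(e)$ satisfy $x(N(e))\le(1+2\eta)P$.

The *centers* are the elements of $E$ and an extra symbol $*$, with $x_*=\eta P$ and $N(*)=E$. The symbol $*$ lies in no neighborhood.

*Plans.* Put $T=\lceil K_3\ell r/(\eta\zeta)\rceil$, $\delta=1/(\eta T)$, and $\gamma=(\Lambda/(\eta P))^2$. A plan is a sequence $D_1,\dots,D_T$ of measures on pairs $(v,Q)$, where $v$ is a center and $Q\subseteq N(v)$ has $q$ elements. It must satisfy
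$$\frac Rq\sum_{Q\ni t}D_i(v,Q)\le\delta\gamma x_vx_t\qquad(t\in N(v)).\tag{8}$$
The right side is the *demand* of $(v,t)$. Its sum over $v$ is at most $2P\delta\gamma x_t=\ell x_t/(TP)$. In particular, $|D^j|\le\ell r/P$ and $K_3|D_i|\le\zeta$.

A *sample* of $Q$ is, with probability $2^{-a}$, a uniformly random subset of size $2^a$, for $a=1,\dots,R$. Otherwise it is empty. Its size has mean $R$ and is at most $L$.

*Running a plan.* Start with $A=\emptyset$ and all $\rho_v=1$. The value $\rho_*$ never changes. Write $y_v=\rho_vx_v$ and $d_t=\eta P+y(N(t))$. Step $i$ is as follows.

1. Draw $(v,Q)$ with probability $D_i(v,Q)$, and draw a sample $C$ of $Q$. With the remaining probability, let $C=\emptyset$.
2. Form $C_0$ by keeping each $t\in C$ independently with probability $\rho_v\rho_t/(\gamma d_t^2)\le1$.
3. Add $C_0$ to $A$ if $A\cup C_0$ is feasible and $h(A\cup C_0)-h(A)\ge w(C_0)$. Otherwise the step *fails*.
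4. In either case, set $\rho_e=0$ for $e\in N(C_0)$. Replace every other $\rho_e$ by $\min\{\Lambda,\rho_e/(1-k_e)\}$. Here $k_e$ is the probability that $e\in N(C_0)$, given the state before the step.

Thus $A$ is always feasible and satisfies $h(A)\ge w(A)$.

*Building the plan.* Given the earlier steps, call $(v,Q)$ *good* for step $i$ if it passes two tests.

- (T1) If step $i$ of a run is forced to draw $(v,Q)$, it fails with probability at most $\xi$.
- (T2) For uniformly random $p$, the set $Q$ is dependent in $\mathcal M_p$ modulo $\mathbf Z(K_3\bar D)$ with probability at most $\zeta$. Here $\bar D$ sums all earlier steps of all phases.

Both probabilities are estimated by simulation. We assume that accepted pairs satisfy both bounds, and that each rejected pair exceeds half of one of them. Polynomially many samples ensure this except with any prescribed inverse-polynomial probability. That exception changes (4) by at most $\varepsilon/4$.

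For each center $v$, consider the undiscarded $t\in N(v)$ whose demand is not yet met. While they contain a set $Q$ with $(v,Q)$ accepted, raise $D_i(v,Q)$ until one more demand is met. If the remaining elements have $x$-mass at least $\mu$, *discard* them for the rest of the phase.

After all $J$ plans are built, choose a phase uniformly at random. Return the result $A$ of a fresh run of its plan, together with the union $Y$ of its discarded sets.

### The value of a run

**Lemma 1.** *For each plan built above, $\frac P4\mathbb E\,w(A)\ge(1-\varepsilon/4)\,w\cdot x-\Theta\ell\,x(Y)$.*

*Proof.* Condition on the state before a step. By (8), the probability that the center is $v$ and $t\in C_0$ is at most $\delta y_vy_t/d_t^2$. Equality holds if the demand is met. Summing over $v$ gives $\Pr(t\in C_0)\le\delta y_t/d_t$. Hence $k_e\le\delta d_e/(\eta P)\le\eta$.

Let $k_{ae}=\Pr(a,e\in N(C_0))$. We claim that
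$$\sum_{a\in N(e)}y_ak_{ae}\le(1/4+\eta)\,\delta d_e.\tag{9}$$

Centers in $N(e)$ are drawn with probability at most $4P^2\delta\gamma/R$, and such a draw contributes at most $d_e$.

For the other centers, put $z_t=y(N(e)\cap N(t))$ and $\psi_t=\mathbf 1[t\in N(e)]+z_t/d_e$. If $e\in N(C_0)$, then
$$y(N(e)\cap N(C_0))\le\sum_{t\in C_0\cap N(e)}z_t+d_e\min\Big\{1,\sum_{t\ne t'\in C}\psi_t\psi_{t'}\Big\}.$$
The centers outside $N(e)$ whose neighborhood contains $t$ have $y$-mass $d_t-z_t$. The first sum therefore contributes at most
$$\delta\sum_{t\in N(e)}y_t\frac{z_t(d_t-z_t)}{d_t^2}\le\frac{\delta d_e}4 .$$
This is the source of the constant $1/4$.

Let $\bar\psi$ be the mean of $\psi$ on $Q$. Given $Q$, the minimum has expectation at most $\sum_a2^{-a}\min\{1,4^a\bar\psi^2\}\le4\bar\psi$. By (8),
$$\sum_{v,Q}D_i(v,Q)\bar\psi\le\frac{2P\delta\gamma}R\sum_tx_t\psi_t\le\frac{8P^2\delta\gamma}R .$$
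The error terms total at most $36P^2\delta\gamma d_e/R\le\eta\delta d_e$. This proves (9).

Use primes for values after the step. The probability that neither $a$ nor $e$ lies in $N(C_0)$ is at most $(1-k_a)(1-k_e)+k_{ae}$. Thus (9) gives
$$\mathbb E[d_e'\mid e\notin N(C_0)]\le(1+\delta\theta)d_e,\qquad\theta=\frac{1/4+\eta}{(1-\eta)^2}.$$

Consider the potential
$$\Psi=\sum_{e:\rho_e>0}\frac{w_ey_e}{d_e}\Big(1-\frac{\ln\rho_e}{\ln\Lambda}\Big).$$
By Jensen's inequality and $-\ln(1-k_e)\le2k_e$, the new term of $e$ has expectation at least
$$(1-\delta\theta)\frac{w_ey_e}{d_e}\Big(1-\frac{\ln\rho_e+2k_e}{\ln\Lambda}\Big).$$
This also holds when the cap $\Lambda$ applies, since the expression is then nonpositive. Now use $k_e\le\delta d_e/(\eta P)$ and $\mathbb Ey_e\le x_e$ to get
$$\mathbb E\Psi_{i+1}\ge(1-\delta\theta)\,\mathbb E\Psi_i-\frac{2\delta\,w\cdot x}{\eta P\ln\Lambda}.$$
Since $\Psi_0\ge w\cdot x/((1+3\eta)P)$ and $\delta T=1/\eta$,
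$$\delta\sum_{i<T}\mathbb E\Psi_i\ge\Big(\frac{1-e^{-\theta/\eta}}{\theta(1+3\eta)}-2\eta\Big)\frac{w\cdot x}P=(4-O(\eta))\frac{w\cdot x}P.\tag{10}$$

In each step, the conditional mean of $w(C_0)$ is at least $\delta\Psi$ minus $\Theta$ times the unmet demand. The total unmet demand is at most
$$\ell x(Y)/P+T\delta\gamma\mu(r+\eta P).$$
The second term is at most $\eta r/(\Theta P)$ for $r\ge r_0$ and $P\ge P_0$. By (T1), failures lose expected weight at most $|D^j|\xi L\Theta\le\eta r/P$. As $r\le w\cdot x$, the lemma follows from (10). ∎

### The discarded elements

**Lemma 2.** *Let finitely many coordinates $a$ be present independently, with probabilities $p_a=1-e^{-su_a}$. Let $B(s)$ be the probability of an increasing event, and let $K\ge2$. Suppose that at $s=K$ this probability is at most $1/7$, even when any one coordinate is forced to be present. Then $B(2)\le(2/K)^{3/2}B(K)$.*

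*Proof.* For $s\le K$, the probability $I_a$ that $a$ is pivotal is at most $1/7$. Put $I=\sum_ap_a(1-p_a)I_a$. Differentiation gives $sB'(s)=\sum_asu_a(1-p_a)I_a\ge I$.

Expand the indicator of the event in the orthonormal product basis, with coefficients $\hat\chi(S)$. Then $I=\sum_S|S|\hat\chi(S)^2$ and $\hat\chi(\{a\})^2=p_a(1-p_a)I_a^2$. Hence $I\ge2B(1-B)-I/7$. It follows that $sB'\ge3B/2$, and integration finishes the proof. ∎

**Lemma 3.** $\mathbb E|O\cap Y|\le\xi r+(2R/\xi)\,\mathbb E|\operatorname{Sp}(A)|$.

*Proof.* Except in Step 2, we condition on all graphs and plans.

**Step 1: small subsets of $O$ usually survive contraction.** Fix $j$, and define the expected rank deficiency
$$n_p(s)=qs|\bar D^j|-\mathbb E\operatorname{rk}_p\mathbf Z(s\bar D^j).$$
It is nondecreasing in $s$. At $s=K_3$, reveal the Poisson points in the order of the steps. A point adds at most $q$ to the deficiency. It adds nothing unless it is dependent modulo the earlier steps or shares its step with another point. By (T2) and $K_3|D_i|\le\zeta$,
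$$\sum_pn_p(K_3)\le\zeta'r,\qquad\zeta'=2\zeta qK_3J\ell .$$
Adding an independent process of intensity $\bar D^j$ to one of intensity $K_1\bar D^j$ now shows that
$$\sum_p\sum_Q\bar D^j(Q)\Pr\big(Q\text{ is dependent in }\mathcal M_p\text{ modulo }\mathbf Z(K_1\bar D^j)\big)\le\zeta'r.\tag{11}$$

Put $\sigma=(64Lq+1)q$ and fix $p$. Choose a maximal family of disjoint subsets of $O$, each of size at most $\sigma$ and each dependent modulo $\mathbf Z(K_2\bar D^j)$ with probability above $\nu$. Let it have $b$ members, with union $U$.

Contracting $U$ lowers the expected rank of $\mathbf Z(K_2\bar D^j)$ by at least $\nu b$. So the union of $k$ independent copies of this random set has expected rank at most $\sigma b+k(qK_2|\bar D^j|-\nu b)$. Taking $k=(\sigma+1)/\nu$ gives $b\le n_p(kK_2)\le n_p(K_3)$.

Let $F_j$ be the union of the sets $U$ over all $p$ and all phases up to $j$, chosen by a fixed rule. Then $|F_J|\le\sigma J\zeta'r$. In every matroid we have:

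(a) Each subset of $O\setminus F_j$ of size at most $\sigma$ is independent modulo $\mathbf Z(K_2\bar D^j)$ with probability at least $1-\nu$. The same holds with $K_1$ in place of $K_2$.

(b) Let $|W|\le q$ and $\beta\ge1/(32L)$. Among disjoint subsets of $O\setminus F_j$ of size at most $q$, at most $2|W|/\beta$ are dependent modulo $\mathbf Z(K_1\bar D^j)\cup W$ with probability at least $\beta$.

Property (a) is maximality. For (b), suppose there are $k=\lfloor2|W|/\beta\rfloor+1$ such sets. Applying (a) and (F) to their union gives $k\beta\le|W|+k\nu$. This is impossible because $\nu\le\beta/2$.

**Step 2: the graphs contain most pairwise conflicts.** Call $(t,o)$ a *$(p,j)$-link* if $\mathbf Z(K_1\bar D^j)+t$ spans $o$ in $\mathcal M_p$ with probability at least $1/(32L)$. Links persist as $j$ grows. By (b), each $t$ has at most $64L$ such links into $O\setminus F_j$.

Let $U_j$ be the sum of $x_t$ over all $p$ and all $(p,j)$-links $(t,o)$ with $o\in O\setminus F_J$ and with $t\notin N(o)$ in the graph of phase $j$. The links that are new in their phase contribute at most $64LPr$ to $\sum_jU_j$.

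For the other links, condition on the first $j-1$ phases. Consider a $(p,j-1)$-link with $o\in O\setminus F_{j-1}$. The set $Z^*$ contains $\lfloor K_2/K_1\rfloor$ independent copies of $\mathbf Z(K_1\bar D^{j-1})$. So $Z^*+t$ spans $o$ with probability at least $1-\nu$. By (a), with probability at least $1-2\nu$ the elements $t$ and $o$ are nonloops in one parallel class of $\mathcal M_p/Z^*$.

In that case $t\in N(o)$, unless the class has mass above $1+\eta$. If there are $k$ such heavy classes, their mass is at least $(1+\eta)k$. It is also at most $|Z^*|+k$, because $x\in\mathcal P$. So it is at most $2|Z^*|/\eta$. Since $\mathbb E|Z^*|\le qK_2J\ell r/P$, a uniformly random $j$ satisfies
$$\mathbb E\,U_j\le64LPr\Big(\frac1J+2\nu+\frac{2qK_2J\ell}{\eta P}\Big).\tag{12}$$

**Step 3: reduction to feasibility failures.** Fix phase $j$. Its discarded sets are disjoint, so there are at most $r/\mu$ of them. Split the intersection of each with $O$ into *blocks* of size $q$. At most $qr/\mu$ elements are left over. Drop the blocks that meet $F_J$, which contain at most $q\sigma J\zeta'r$ elements.

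Every remaining block was rejected at some step. By (F), the blocks exceeding half the bound in (T2) contain at most $2q^2K_3J\ell r/(\zeta P)$ elements. The other blocks fail in (T1) with probability above $\xi/2$.

Couple the prefix of the run in (T1) with a complete ordinary run $A$, drawn independently of the forced sample $C$. A failure of the inequality for $h$ requires $C$ to meet $\operatorname{Sp}(A)$. For a block $Q$, this has probability at most $(R/q)\mathbb E|Q\cap\operatorname{Sp}(A)|$. These other blocks therefore contain at most
$$\frac2\xi\big(R\,\mathbb E|\operatorname{Sp}(A)|+\Sigma\big)\tag{13}$$
elements. Here $\Sigma$ is $q$ times the sum, over the blocks, of the probability of a feasibility failure.

**Step 4: bounding $\Sigma$.** Consider a Poisson process of pairs $(Q',C')$, where $Q'$ has intensity $sD^j$ and $C'$ is a sample of $Q'$. Let $W_s$ be the union of the sets $C'$. The draws in item 1 of a run are independent across steps, and $|D_i|\le1/2$. We may therefore couple the run so that $A\subseteq W_2$.

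An element of $C_0$ has no neighbor in the current solution. A feasibility failure thus implies that, for some $p$ and some $o\in C$,
$$o\in\operatorname{span}_p\big((W_2\setminus N(o))\cup(C-o)\big).\tag{14}$$

Fix $p$, a block $Q$, its sample $C$, and $o\in C$. Write $Z=\mathbf Z(K_1\bar D^j)$. Call $(Q',C')$ a *booster* if
$$\Pr\big(o\in\operatorname{span}_p(Z\cup(C'\setminus N(o))\cup(C-o))\big)>1/7 .$$
By (a), Lemma 2 applies to the process with its boosters removed. So (14) has probability at most twice the intensity of the boosters at $s=1$, plus
$$(2/K_1)^{3/2}\Pr(Q\text{ is dependent modulo }W_{K_1}).$$
By (F) and $\mathbb E|W_{K_1}|\le K_1\ell r/P$, these last terms contribute at most $3qR\ell r/\sqrt{K_1}$ to $\Sigma$.

It remains to count boosters. For each $p$, give the pair $(Q',C')$ the *score*
$$q\sum_{\text{blocks }Q}\mathbb E_C\,\#\{o\in C:(Q',C')\text{ is a booster}\}.$$
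The contribution to $\Sigma$ is twice the total score, weighted by intensity at $s=1$ and summed over $p$. The total of these weights is at most $P|D^j|\le\ell r$.

By (b), a pair is a booster in at most $14L$ blocks, so its score is at most $14LqR$. By (11), the pairs whose $Q'$ is dependent modulo $Z$ with probability at least $1/32$ have total score at most $448LqR\zeta'r$.

Take any other booster. With probability at least $1/7-1/32-\nu\ge3/32$, its spanning event occurs while each of $Q$ and $Q'$ is independent modulo $Z$. Within this event, one of the following three cases has probability at least $1/32$.

*Case 1: $Z+t$ spans $o$ for some $t\in C'\setminus N(o)$.* Then one such $(t,o)$ is a link. We have $q\Pr(o\in C)=R$, and the pairs with $t\in C'$ have intensity at most $\ell x_t/P$. The total score from this case is at most $R\ell U_j/P$.

*Case 2: the unique minimal subset of $Q'$ that spans $o$ modulo $Z$ has at least two elements and lies in $C'$.* For fixed $Q'$, property (b) leaves at most $64q$ choices of $o$. For each $Z$, a sample contains this subset with probability at most $(L/q)^2$. By Markov's inequality, the mean score over $C'$ is at most $R\cdot64q\cdot32(L/q)^2$.

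*Case 3: for some $C''\subseteq C'$, the set $C$ contains a circuit of $\mathcal M_p/(Z\cup C'')$ with at least two elements.* In this contraction $Q$ has rank deficiency at most $L$. Its circuits of size at most $L$ cover at most $L^2$ elements, because each circuit that brings a new element raises the deficiency of their union. So, for fixed $Z$, this case has probability at most $2^LL^4(L/q)^2$ over $C$. By Markov's inequality, the score is at most $14L\cdot qL\cdot32\cdot2^LL^6/q^2$.

These cases are exhaustive. If $Z\cup(C'\setminus N(o))$ spans $o$, then Case 1 or Case 2 holds. Otherwise Case 3 holds. Altogether,
$$\Sigma\le\frac{3qR\ell r}{\sqrt{K_1}}+896LqR\zeta'r+\frac{2R\ell U_j}P+O_L\Big(\frac{\ell r}q\Big).$$
Insert this into (13), add the other losses from Step 3, and take expectations using (12). By the order of the choices in (7), the terms not involving $\operatorname{Sp}(A)$ sum to at most $\xi r$. ∎

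### Choosing the fractional solution

Linear optimization over $\mathcal P$ takes polynomial time [14]. The online conditional gradient method [13] uses one such optimization per round. It is deterministic, and over $k$ rounds its regret against any sequence of linear payoffs is $O(k^{3/4})$ times the diameter of $\mathcal P$ times the largest payoff norm.

In each round, run the experiment on the proposed $x$ and report the payoff vector
$$u=(1-\varepsilon/4)\,w-\Theta\ell\,\mathbf 1_Y .$$
After polynomially many rounds, the average regret against $\mathbf 1_O\in\mathcal P$ is at most $\varepsilon/4$. Return the set $A$ from a uniformly random round. Lemmas 1 and 3 give
$$\tfrac P4\mathbb E\,w(A)\ge\mathbb E[u\cdot x]\ge(1-\tfrac\varepsilon4)w(O)-\Theta\ell\xi r-\frac{2\Theta\ell R}\xi\,\mathbb E|\operatorname{Sp}(A)|-\frac\varepsilon4 .$$
Here $\Theta\ell\xi\le\varepsilon/4$ and $w(O)\ge r\ge1$. Including the estimation error, we obtain (4) with $c=2\Theta\ell R/\xi$. ∎

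## APPENDIX B: PROOF OF THEOREM 2

The notation of Appendix A is not used here. As in [7], we perform local search while lowering a threshold. As in [15] and [4], we evaluate random subsets whose sampling probabilities grow. Here each element has its own clock. An element that is too valuable to swap out then yields a large gain as its probability grows.

*Parameters.* Let $\zeta=(2+1/\lambda)^{\lambda/(1+\lambda)}$, $\beta=1/\kappa$, and $p_0=\beta P/H$. Both $\zeta$ and $H$ lie in $(1,2)$. Hence $\beta\le1$ and $p_0\ge1/3$, and (6) gives $\zeta(p_0+\beta)=1+\beta$.

For a large integer $m$, define $\delta$ by
$$\varrho:=\frac{1+\lambda\delta}{1-\delta}=(2+1/\lambda)^{1/m}.$$
For $0\le a\le m$, put
$$p_a=(1+\lambda\delta)^a(p_0+\beta)-\beta,\qquad c_a=\frac{1+\lambda\varrho^a}{1+\lambda}.$$
Since $1+\lambda\delta\le(1-\delta)^{-\lambda}$, we have $(1+\lambda\delta)^m\le\zeta$, and so $p_m\le1$. Moreover,
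$$c_0=1,\qquad c_m=2,\qquad(1+\lambda\delta)c_a-(1-\delta)c_{a+1}=\delta.\tag{15}$$

*Algorithm.* Maintain $S\in\mathcal I$, initially empty. Each $s\in S$ has an age $a(s)\le m$, and is *young* if $a(s)<m$ and *old* otherwise. Let $x_s=p_{a(s)}$ on $S$, and let $x$ vanish elsewhere. Let $F(x)$ be the expected gain of a set containing each $s$ independently with probability $x_s$. At threshold $\tau$, the potential is
$$\Phi=F(x)-p_0\tau\sum_{s\in S}c_{a(s)} .$$

A *move* removes at most one element $s$ and inserts at most $b$ elements of $E\setminus S$ at age $0$, keeping the set feasible. Its *profit* is the increase of $\Phi$, less $\beta\,\partial_sF(x)$ if $s$ is removed. Let $B\ge M$ be the best gain of a feasible set seen so far.

For $j=0,\dots,J=\lceil\delta^{-1}\ln(1/\delta)\rceil$, set $\tau=\tau_j=M(1-\delta)^j$ and proceed as follows.

1. Evaluate all sets reachable by one move, and update $B$.
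2. Estimate every profit within $\delta B$ by sampling. If an estimate is at least $2\delta B$, make that move and return to item 1.
3. Increase the age of every young element by one, and lower the threshold.

Return the best set seen.

By Hoeffding's inequality, $O(\delta^{-2}\log(i+1))$ samples make the $i$th estimate fail with probability at most $1/(6i^2)$. So with probability at least $2/3$ none fails, which we now assume. Executed moves have profit at least $\delta B$. On reaching item 3, all profits are at most $3\delta B$.

Item 3 does not decrease $\Phi$, by (15) and $\lambda c_a\le1$. Also $\Phi\le B\le nM/\alpha$, and each move adds at least $\delta\max(M,\Phi)$. There are therefore $O(\delta^{-1}\log(n/(\alpha\delta)))$ moves. From now on, $B$ is the final record.

*Weights.* Let $A$ be the set of elements ever inserted, and let $S_f$ be the final $S$. Let $D$ be the sum of $\partial_sF(x)$ over all removals. For $o\in O\setminus A$, put $w(o)=\alpha g(o\mid A\cup O_{<o})\le M$.

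Add the elements of $A\setminus S_f$ to $S_f$ in reverse order of their last removal. When $s$ is added, all the elements that accompanied it at that removal are already present. So (1) gives $\alpha g(A\mid S_f)\le D$. Since $\sum_ow(o)=\alpha g(O\mid A)$,
$$\alpha\,(g(O)-B)\le D+\sum_ow(o).\tag{16}$$
Also by (1), inserting $T\subseteq O\setminus A$ at age $0$ into any state supported on $A$ raises $F$ by at least $p_0w(T)$.

*One threshold.* Put $\hat w(o)=(w(o)-9\delta B)^+$. On reaching item 3, apply Proposition 1(ii) to $S$ and $X=\{o\in O\setminus A:\hat w(o)>\tau\}$. Every $o\in X$ has a token, since inserting it would otherwise have profit above $3\delta B$.

Consider exchanging $s$ for the $\min(b,|T_s|)$ heaviest elements of $T_s$. This move has profit at most $3\delta B$, so
$$(x_s+\beta)\,\partial_sF(x)\ge p_0\tau c_{a(s)}+\frac{p_0b}P\sum_{o\in T_s}(\hat w(o)-\tau)-3\delta B .$$

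Item 3 raises each young $x_s$ by $\lambda\delta(x_s+\beta)\le\delta$. The second derivatives of $F$ on $[0,1]^S$ are at most $B$ in absolute value. By Taylor's formula and (15), item 3 raises $\Phi$ by at least
$$\frac{p_0\delta\tau}P\Big[\sum_{s\text{ young}}\Big(P+b\lambda\sum_{o\in T_s}\big(\hat w(o)/\tau-1\big)\Big)+2P\,\#\{s\text{ old}\}\Big]-O(n^2\delta^2B).$$

Define $\varphi(v)=\min\{2,1+b\lambda(v-1)\}$ for $v>1$, and $\varphi(v)=0$ otherwise. Value each token of a young element at $1$ and each token of an old element at $2$. Every $o\in X$ either holds tokens worth at least $2$ or lies in $T_s$ for a young $s$. The bracket is therefore at least $\sum_o\varphi(\hat w(o)/\tau)$.

*Summation.* Direct integration gives $\int_0^\infty\varphi(v/\tau)\,d\tau=Hv$. The integrand is nonincreasing in $\tau$ and at most $2$, and $\tau_J\le\delta M$. So for $0\le v\le M$,
$$\sum_{j=0}^J\delta\tau_j\,\varphi(v/\tau_j)\ge(1-\delta)(Hv-2\delta M).$$

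The moves raise $\Phi$ by at least $\beta D$ in total, and $p_0H/P=\beta$. Adding all increases of $\Phi$ gives
$$B\ge\beta\Big(D+\sum_ow(o)\Big)-O\big(n^2\delta\ln(1/\delta)\big)B .$$
Choose $m$ so that the error term is at most $\beta\varepsilon B$. This requires only $1/\delta=\operatorname{poly}(n,P,1/\varepsilon)$. Then (16) gives $\alpha g(O)\le(\alpha+\kappa+\varepsilon)B$. ∎
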